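# Silver Momentum for the Krasnoselskii-Mann Proximity Algorithm: When Relaxation Alone Accelerates a Splitting Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Krasnoselskii-Mann Proximity Algorithm for Markowitz portfolios extrapolates each step of a fixed primal-dual operator in order to converge faster. We ask whether this Krasnoselskii-Mann (KM) momentum can improve the order of convergence. Such an improvement is known for gradient steps, but splitting operators are generally not gradient steps in any metric. We identify a larger class of operators on which a predetermined sequence of momentum parameters reduces the residual at the silver rate $O(k^{-\log_2(1+\sqrt2)})$, about $k^{-1.27}$, at geometrically spaced iterations. Bounded parameters cannot beat $k^{-1}$. The class covers forward-backward splitting for every convex composite problem, and primal-dual splitting when one side is strongly convex. For quadratic risk and equality constraints we obtain an exact criterion. KM momentum accelerates the algorithm for all regularizers if and only if the risk is positive definite on the null space of the constraints. Otherwise no choice of parameters, even an adaptive one, beats $k^{-1/2}$ in the worst case.

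## 1. Introduction

Sparse versions of the Markowitz model [2, 3] combine a quadratic risk, a nonsmooth regularizer and linear constraints. Lin, He and Lai [1] make the expected return level a variable and study

$$
\min_{w\in\mathbb R^N,\ \rho\in\mathbb R}\ \frac1T\|Rw-\rho\mathbf 1_T\|_2^2+\tau\|w\|_1\quad\text{s.t.}\quad \hat\mu^\top w=\rho,\ \ \mathbf 1_N^\top w=1,\ \ \rho_1\le\rho\le\rho_2, \tag{1}
$$

where $R\in\mathbb R^{T\times N}$ is the sample return matrix and $\hat\mu=R^\top\mathbf 1_T/T$. With $x=(w,\rho)$, this is an instance of

$$
\min_x\ f(x)+g(x)+h(Dx). \tag{2}
$$

Here $f$ is convex with an $L$-Lipschitz gradient, and $g,h$ are proper, lower semicontinuous and convex. In [1], each equality is written as two inequalities, and $h$ is the indicator function of a set $\{s:s\ge d\}$.

Their Krasnoselskii-Mann Proximity Algorithm (KMPA) uses the Condat-Vũ operator [4, 5]. It maps $z=(x,y)$ to $\mathcal Tz=(\tilde x,\tilde y)$, where

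$$
\tilde x=\operatorname{prox}_{\beta g}\big(x-\beta(\nabla f(x)+D^\top y)\big),\qquad \tilde y=\operatorname{prox}_{\eta h^*}\big(y+\eta D(2\tilde x-x)\big).
$$

The iteration is

$$
z^{k+1}=\mathcal Tz^k+\theta_k(\mathcal Tz^k-z^k). \tag{3}
$$

The KM momentum term in (3) stores no earlier iterate and leaves $\mathcal T$ unchanged. It is included in [1] for speed, but only convergence is proved there, for parameters $|\theta_k|<1$. We study how much speed it can provide when the $\theta_k$ are arbitrary real numbers. Throughout,

$$
\alpha:=\log_2(1+\sqrt2)=1.2715\ldots
$$

Our contributions are the following.

1) We introduce *twisted gradient operators* and prove that relaxation alone reduces their residual at the rate $O(k^{-\alpha})$ (Theorem 5). The exponent is that of the silver schedule for gradient descent, however large the twist is.

2) We deduce this rate for KMPA, for forward-backward splitting, and for the Chambolle-Pock and Douglas-Rachford methods, under the conditions of Section 3 (Theorem 6). It applies to model (1) whenever the sample covariance is nonsingular.

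3) We determine exactly when such acceleration is possible for quadratic risk and equality constraints (Theorem 8). We also show that the obstruction occurs in model (1) itself (Proposition 9).

Section 2 reviews related works. Section 3 defines the operator class, and Section 4 constructs the momentum parameters. Section 5 proves the accelerated rate, and Section 6 gives the lower bounds. Section 7 concludes. Two longer proofs are in the appendices.

## 2. Related Works

Condat et al. [7] survey the ranges of relaxation parameters for which splitting methods converge. Iutzeler and Hendrickx [8] tune the parameter online, and Santamaria [9] analyzes variable relaxation for Douglas-Rachford splitting. These parameters stay in a bounded interval. The general residual estimate for an averaged operator is then $O(k^{-1/2})$.

Altschuler and Parrilo [10] show that gradient descent

$$
z^{k+1}=z^k-\lambda_k\nabla\varphi(z^k)
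$$

attains the rate $O(k^{-\alpha})$ on smooth convex functions with their unbounded *silver* steps. Grimmer et al. [11] and Zhang and Jiang [12] develop rules for joining two schedules by one long step. Our doubling construction and the gradient part of our induction invariant come from these works. The new ingredients are the operator class, a term in the invariant that absorbs the non-gradient errors at every scale, and the estimate that starts the induction.

Bok and Altschuler [13] extend the silver rate to proximal gradient descent. Their step changes inside the proximity operator, so the operator is not fixed. Wang et al. [14] accelerate the relaxed proximal point method, which is gradient descent on a Moreau envelope.

Patrinos et al. [15, 16] show that forward-backward and Douglas-Rachford steps are scaled gradient steps on convex envelopes when one term is quadratic and the step is small enough. In those special cases, silver relaxation already follows from [10]. To our knowledge, no acceleration by relaxation alone has been proved for forward-backward splitting with general $f$, or for the primal-dual operator $\mathcal T$.

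Lieder [17] obtains an $O(k^{-1})$ residual for every nonexpansive operator by adding an anchor point, and Park and Ryu [18] prove this optimal for that class. Chambolle and Pock [6] and Condat et al. [19] accelerate primal-dual methods by changing the algorithm itself. Such methods can reach $O(k^{-2})$ under strong convexity. Our question concerns the unmodified iteration (3).

Rotations are the standard hard instances for averaged iterations; see Gu and Yang [20]. Section 6 identifies when they occur in (2).

## 3. Twisted Gradient Operators

Let $\mathcal H$ be a real inner product space and let $\gamma\ge1$. We call $\mathcal G:\mathcal H\to\mathcal H$ a **$\gamma$-twisted gradient** if there are maps $\varphi:\mathcal H\to\mathbb R$ and $\xi:\mathcal H\to\mathcal H$ such that, for all $z,z'$,

$$
\begin{aligned}
\varphi(z')\ge{}&\varphi(z)+\langle\mathcal Gz,z'-z\rangle+\gamma\langle\mathcal Gz+\mathcal Gz',\xi(z')-\xi(z)\rangle\\
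&+\|\mathcal Gz'-\mathcal Gz\|^2+\|\xi(z')-\xi(z)\|^2 .
\end{aligned}\tag{4}
$$

For $\xi=0$, this characterizes the $\frac12$-Lipschitz gradients of convex functions [21]. The term containing $\gamma$ changes sign when $z$ and $z'$ are exchanged. Adding the two inequalities therefore gives

$$
\langle\mathcal Gz-\mathcal Gz',z-z'\rangle\ge2\|\mathcal Gz-\mathcal Gz'\|^2+2\|\xi(z)-\xi(z')\|^2. \tag{5}
$$

For the operator $\mathcal T$, we always assume the step-size condition of [1]:

$$
W:=\begin{pmatrix}\beta^{-1}I&-D^\top\\-D&\eta^{-1}I\end{pmatrix},\qquad\lambda_{\min}(W)>\frac L2>0. \tag{6}
$$

Under (6), $\mathcal T$ is averaged in the inner product $\langle z,z'\rangle_W=\langle z,Wz'\rangle$, with constant $2\lambda_{\min}(W)/(4\lambda_{\min}(W)-L)$ [1, 4].

**Proposition 1.** *Suppose that one of the following holds, where $\mu>0$:*

*(i) the term $h(Dx)$ and the variable $y$ are absent, so that $\mathcal T$ is the forward-backward operator;*

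*(ii) $h$ is differentiable with a $\mu^{-1}$-Lipschitz gradient;*

*(iii) $f$ or $g$ is $\mu$-strongly convex;*

*(iv) $h$ is the indicator function of a point, and $f+\frac12\|D\cdot\|_2^2$ is $\mu$-strongly convex.*

*Then $\mathcal G=(\mathcal I-\mathcal T)/12$ is a $\gamma$-twisted gradient with respect to $\langle\cdot,\cdot\rangle_W$, where $\gamma$ depends only on $\beta,\eta,L,\mu$.*

**Proof.** See Appendix 8.1. ∎

These operators need not be gradients in any inner product. For $f(x)=x^2/2$, $g=0$, the constraint $x=0$, $\beta=0.1$ and $\eta=1$, the map $\mathcal I-\mathcal T$ is linear with trace $0.3$ and determinant $0.1$. Its eigenvalues are not real.

We use the following substitute for a difference of function values:

$$
\Psi(z,z'):=\varphi(z)-\varphi(z')-2\gamma\langle\mathcal Gz,\xi(z)-\xi(z')\rangle-\tfrac{\gamma^2}2\|\mathcal Gz-\mathcal Gz'\|^2 .
$$

We also put $\nu:=\xi+\frac\gamma2\mathcal G$. Note that $\Psi(z,z)=0$.

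**Lemma 2.** *If $\mathcal G$ satisfies (4), then for all $z,z',z''$:*

*(i) $\langle\mathcal Gz,z-z'\rangle\ge\Psi(z,z')+\|\nu(z)-\nu(z')\|^2$;*

*(ii) $\Psi(z,z')=\Psi(z'',z')-\Psi(z'',z)-2\gamma\langle\mathcal Gz-\mathcal Gz'',\nu(z)-\nu(z')\rangle$;*

*(iii) $-\Psi(z',z)\le\langle\mathcal Gz,z-z'\rangle+\gamma^2\|\mathcal Gz-\mathcal Gz'\|^2$.*

**Proof.** Let $\Delta$ denote the value at $z'$ minus the value at $z$. By (4),

$$
\langle\mathcal Gz,z-z'\rangle-\Psi(z,z')\ge(1+\tfrac{\gamma^2}2)\|\Delta\mathcal G\|^2+\gamma\langle\Delta\mathcal G,\Delta\xi\rangle+\|\Delta\xi\|^2\ge\|\Delta\nu\|^2,
$$

which is (i). Expanding the definition of $\Psi$ gives (ii). For (iii), insert (ii) with $z''=z'$ into (i), and use $\|\Delta\nu\|^2-2\gamma\langle\Delta\mathcal G,\Delta\nu\rangle\ge-\gamma^2\|\Delta\mathcal G\|^2$. ∎

## 4. Silver Momentum

Fix $\gamma\ge1$ and set $K:=40\gamma^2$. Let $m$ be the least positive even integer with

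$$
m\ge4\cdot10^6\,\gamma^9(1+\log_2m)^3. \tag{7}
$$

Thus $m$ is bounded by a polynomial in $\gamma$, and $m\ge70K$.

A *schedule* is a finite list of positive steps $\lambda_k$, used in the iteration

$$
z^{k+1}=z^k-\lambda_k\mathcal Gz^k. \tag{8}
$$

Let $\pi_0$ consist of $m$ unit steps, and let $a_0:=m$. Define

$$
b_l:=(\sqrt2-1)a_l-5K,\qquad\pi_{l+1}:=(\pi_l,\,b_l,\,\pi_l),\qquad a_{l+1}:=2a_l+b_l .
$$

The schedule $\pi_l$ has $n_l:=2^l(m+1)-1$ steps, and their sum is $a_l$. The numbers $a_l-5K/\sqrt2$ form a geometric sequence of ratio $1+\sqrt2$. Hence

$$
a_l\ge\frac m2(1+\sqrt2)^l=\frac m2\Big(\frac{n_l+1}{m+1}\Big)^{\alpha}. \tag{9}
$$

Each $\pi_l$ is a prefix of $\pi_{l+1}$, so together they define one infinite sequence $\{\lambda_k\}$, which we call the *silver momentum* sequence. For $\mathcal G=(\mathcal I-\mathcal T)/12$, iteration (8) is exactly (3) with $\theta_k=\lambda_k/12-1$.

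## 5. Convergence Analysis

Fix a $\gamma$-twisted gradient $\mathcal G$. We call a schedule with $n$ steps and sum $A$ **admissible** if, for all $z^0$ and $z'$, iteration (8) satisfies

$$
\|z^0-z'\|^2-\|z^n-z'\|^2\ge2A\,\Psi(z^n,z')+A^2\|\mathcal Gz^n\|^2+KA\Big\|\frac{z^0-z^n}A-\mathcal Gz^n\Big\|^2. \tag{10}
$$

The last term compares the mean residual with the final residual. It will pay for the twist.

**Proposition 3.** *The schedule $\pi_0$ is admissible.*

**Proof.** See Appendix 8.2. ∎

**Proposition 4.** *Let $\pi$ be admissible with sum $a\ge70K$, and let $b=(\sqrt2-1)a-5K$. Then $(\pi,b,\pi)$ is admissible.*

**Proof.** Put $A=2a+b$, and note that $a/3\le b\le a$. Let $\hat z$ be the point reached after the first copy of $\pi$, and let $\bar z$ be the final point. Write

$$
p=\mathcal G\hat z,\qquad q=\mathcal G\bar z,\qquad v_0=\frac{z^0-\hat z}a,\qquad v=\frac{\hat z-bp-\bar z}a,
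$$

and

$$
d_0=\|v_0-p\|^2,\quad d_1=\|v-p\|^2,\quad d_2=\|v-q\|^2,\quad d_3=\|p-q\|^2,
$$

$$
e_p=\|p\|^2-\|q\|^2,\qquad e_v=\|v\|^2-\|q\|^2,\qquad X=-\Psi(\bar z,\hat z)-(a+b)\|q\|^2 .
$$

By Lemma 2(i), the long step satisfies

$$
\|\hat z-z'\|^2-\|\hat z-bp-z'\|^2\ge2b\Psi(\hat z,z')+2b\|\nu(\hat z)-\nu(z')\|^2-b^2\|p\|^2 .
$$

Add (10) for both copies of $\pi$. Rewrite $\Psi(\hat z,z')$ by Lemma 2(ii) with $z''=\bar z$, and complete the square in $\nu(\hat z)-\nu(z')$. This gives

$$
\|z^0-z'\|^2-\|\bar z-z'\|^2\ge2A\Psi(\bar z,z')+A^2\|q\|^2+S,
$$

where

$$
S:=2(a+b)X+(a^2-b^2)e_p+Ka(d_0+d_2)-\frac{2\gamma^2(a+b)^2}b\,d_3 .
$$

It remains to prove that $S\ge KA\|(z^0-\bar z)/A-q\|^2$.

Apply (10) to the second copy of $\pi$, first with $z'=\hat z$ and then with $z'=\bar z$. Since $2\langle p,v\rangle=2\|q\|^2+e_p+e_v-d_1$, we obtain

$$
2X\ge ae_v+b(e_p+e_v-d_1)+Kd_2,\qquad ae_v\ge Kd_2. \tag{11}
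$$

Lemma 2(iii) with $(z,z')=(\hat z,\bar z)$ gives

$$
2X\le a(e_p+e_v-d_1)+2be_p+2\gamma^2d_3 .
$$

Comparing the two bounds on $X$, we find

$$
(a+b)e_p\ge be_v+(a-b)d_1+Kd_2-2\gamma^2d_3. \tag{12}
$$

In $S$, we now eliminate $X$ by (11), then $e_p$ by (12), and then $e_v$ by (11). Each has a positive coefficient when it is eliminated. The result is

$$
S\ge Kad_0+\frac{KA^2}a\,d_2+(a^2-2ab-b^2)d_1-2\gamma^2\Big(\frac{(a+b)^2}b+a\Big)d_3 .
$$

On the other hand,

$$
z^0-\bar z-Aq=a(v_0-p)+(a+b)(p-v)+A(v-q).
$$

The Cauchy-Schwarz inequality with weights $a$, $b/2$ and $A/2$, whose sum is $A$, yields

$$
A\Big\|\frac{z^0-\bar z}A-q\Big\|^2\le ad_0+\frac{2(a+b)^2}b\,d_1+2Ad_2 .
$$

We have $(a+b)^2/b\le16a/3$, $d_3\le2d_1+2d_2$ and $\frac{76}3\gamma^2\le\frac23K$. Therefore

$$
S-KA\Big\|\frac{z^0-\bar z}A-q\Big\|^2\ge K\Big(\frac{Ab}a-\frac{2a}3\Big)d_2+\Big(a^2-2ab-b^2-\frac{34}3Ka\Big)d_1 .
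$$

The first coefficient is nonnegative because $A\ge2a$ and $b\ge a/3$. The second is nonnegative because $a^2-2ab-b^2=10\sqrt2Ka-25K^2\ge12Ka$. ∎

**Theorem 5.** *Let $\mathcal G$ be a $\gamma$-twisted gradient, and let $\mathcal Gz^*=0$. Run (8) with the silver momentum sequence. Then, for every $l\ge0$ and $k=n_l$,*

$$
\|z^k-z^*\|^2+\frac{a_l^2}2\|\mathcal Gz^k\|^2\le\|z^0-z^*\|^2. \tag{13}
$$

*In particular,*

$$
\|\mathcal Gz^k\|\le\frac3m\Big(\frac{m+1}{k+1}\Big)^{\alpha}\|z^0-z^*\| .
$$

**Proof.** By Propositions 3 and 4, every $\pi_l$ is admissible. Lemma 2(iii) with $(z,z')=(z^*,z^k)$ gives $\Psi(z^k,z^*)\ge-\gamma^2\|\mathcal Gz^k\|^2$. Insert this in (10) with $z'=z^*$. Since $a_l\ge4\gamma^2$, we get (13). The last assertion follows from (9). ∎

**Theorem 6.** *Assume one of the conditions of Proposition 1, and let $z^*=(x^*,y^*)$ be a fixed point of $\mathcal T$. Run (3) with $\theta_k=\lambda_k/12-1$. Along $k=n_l$,*

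$$
\|z^k-\mathcal Tz^k\|_W\le Ck^{-\alpha}\|z^0-z^*\|_W,
$$

*where $C$ depends only on $\beta,\eta,L,\mu$. Moreover, if $(\tilde x^k,\tilde y^k)=\mathcal Tz^k$ and $F^*$ is the optimal value of (2), there are points $s^k\in\operatorname{dom}h$ with*

$$
\|D\tilde x^k-s^k\|_2=O(k^{-\alpha}),\qquad|f(\tilde x^k)+g(\tilde x^k)+h(s^k)-F^*|=O(k^{-\alpha}).
$$

**Proof.** The first claim follows from Proposition 1 and Theorem 5. For the second, omit the index $k$ and put $(u_1,u_2)=W(z-\mathcal Tz)$. The definition of $\mathcal T$ is equivalent to

$$
u_1-\nabla f(x)-D^\top\tilde y\in\partial g(\tilde x),\qquad s:=D\tilde x+u_2\in\partial h^*(\tilde y). \tag{14}
$$

In particular, $\tilde y\in\partial h(s)$. The subgradient inequalities at $z^*$ and at $\mathcal Tz$, together with the smoothness of $f$, give

$$
\langle y^*,u_2\rangle\le f(\tilde x)+g(\tilde x)+h(s)-F^*\le\langle u_1,\tilde x-x^*\rangle+\langle u_2,\tilde y\rangle+\tfrac L2\|x-\tilde x\|_2^2 .
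$$

By (13), the points $z^k$ and $\mathcal Tz^k$ are bounded along $k=n_l$. The first claim now completes the proof. ∎

**Corollary 7.** *In Theorem 5, suppose that $\operatorname{dist}(z,\mathcal G^{-1}(0))\le\kappa\|\mathcal Gz\|$ whenever $\|z-z^*\|\le\|z^0-z^*\|$. Then repeating a suitable $\pi_l$ reduces this distance by a factor $\varepsilon\le\frac12$ in*

$$
O\big(m(1+\kappa/m)^{1/\alpha}\log(1/\varepsilon)\big)
$$

*iterations, where $1/\alpha=0.786\ldots$*

**Proof.** Take the least $l$ with $a_l\ge3\kappa$. By (13), each pass ends in the same ball. Applying (13) to all zeros of $\mathcal G$ shows that each pass at least halves the distance. The length of a pass is bounded using (9). ∎

Model (1) satisfies condition (iii) of Proposition 1 when the sample covariance is nonsingular, since $Rw=\rho\mathbf 1_T$ then forces $(w,\rho)=0$. Its operator $\mathcal T$ is piecewise affine, so it has an error bound of the above form on every bounded set [22].

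When $f=0$, Appendix 8.1 does not invert $W$, and our other arguments need only a semidefinite inner product. Theorem 5 therefore also covers the Chambolle-Pock method with $\beta\eta\|D\|_2^2\le1$, provided that $g$ is strongly convex or $h$ has a Lipschitz gradient. The case $D=I$, $\beta\eta=1$ is Douglas-Rachford splitting in the variable $x-\beta y$, with an arbitrary step $\beta$.

The complete method is as follows.

> **Algorithm 1. KMPA with silver momentum**
>
> **Input:** the operator $\mathcal T$, a constant $\gamma$ from Proposition 1, a point $z$ and a level $l$.
>
> **Initialization:** compute $m$ and $b_0,\dots,b_{l-1}$ as in Section 4.
>
> **for** $i=1,\dots,2^l$:
>
> 1. Repeat $m$ times: $z\leftarrow z+\frac1{12}(\mathcal Tz-z)$.
> 2. If $i<2^l$, let $2^j$ be the largest power of two dividing $i$, and set $z\leftarrow z+\frac{b_j}{12}(\mathcal Tz-z)$.
>
> **Output:** the primal part of $\mathcal Tz$.

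## 6. Limits of KM Momentum

### 6.1 Bounded parameters

Unbounded parameters are necessary in Theorem 6. Take $f(x)=x^2/2$, $g=0$ and the constraint $tx=0$. Then $\mathcal I-\mathcal T$ is linear, with trace $\beta+2\beta\eta t^2$ and determinant $\beta\eta t^2$. It has a positive eigenvalue $\omega$ that tends to zero with $t$.

Suppose that $|1+\theta_j|\le\Theta$ for all $j$. For large $k$, choose $t$ so that $\omega=1/(2\Theta k)$, and start on the corresponding eigenvector. Then

$$
\|z^k-\mathcal Tz^k\|_W\ge\omega(1-\Theta\omega)^k\|z^0\|_W\ge\frac{\|z^0\|_W}{4\Theta k}.
$$

Thus no bounded sequence, including the one in [1], has worst-case order better than $k^{-1}$ on strongly convex problems.

### 6.2 An exact criterion

For a nonreal number $\omega$ and every real $\lambda$,

$$
|1-\lambda\omega|^2\ge1-\Big(\frac{\operatorname{Re}\omega}{|\omega|}\Big)^2. \tag{15}
$$

A nearly imaginary eigenvalue therefore resists every relaxation.

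**Theorem 8.** *Fix a convex quadratic $f$ with Hessian $Q$, consistent constraints $Dx=d$ with $D\ne0$, and step sizes satisfying (6). Let $h$ be the indicator function of $\{d\}$.*

*(i) If $\ker Q\cap\ker D=\{0\}$, then one sequence $\{\theta_k\}$ attains the rate of Theorem 6 for every $g$ for which $\mathcal T$ has a fixed point.*

*(ii) Otherwise there is $c>0$ with the following property. For every $k\ge1$, there are a function $g$, a fixed point $z^*$ and a point $z^0\ne z^*$ such that*

$$
\|z^k-\mathcal Tz^k\|_W\ge\frac c{\sqrt k}\,\|z^0-z^*\|_W\qquad\text{for all real }\theta_0,\dots,\theta_{k-1}.
$$

The instance in (ii) does not depend on the parameters, so the bound covers adaptive and randomized rules. The choice $\theta_k=0$ already attains the order $k^{-1/2}$.

**Proof.** In case (i), $Q+D^\top D$ is positive definite, and Proposition 1(iv) applies.

In case (ii), choose orthonormal vectors $e_0,e_1$ with $Qe_0=0$, $De_0=0$ and $\sigma:=\|De_1\|_2>0$. Put $q=e_1^\top Qe_1$ and $e=\sqrt{1-t^2}\,e_0+te_1$, where $t>0$ is small. Choose $x^*$ with $Dx^*=d$. Let $g(x)=-\langle\nabla f(x^*),x\rangle$ on the line $x^*+\mathbb Re$, and $g=+\infty$ elsewhere. Then $z^*=(x^*,0)$ is a fixed point.

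The plane through $z^*$ with directions $(e,0)$ and $(0,De_1/\sigma)$ is invariant. In these coordinates, $\mathcal I-\mathcal T$ is the matrix $tM_t$, where

$$
M_t=\begin{pmatrix}\beta qt&\beta\sigma\\-\eta\sigma(1-2\beta qt^2)&2\beta\eta\sigma^2t\end{pmatrix},\qquad\det M_t=\beta\eta\sigma^2,\quad\operatorname{tr}M_t=(\beta q+2\beta\eta\sigma^2)t .
$$

For small $t$, the matrix $tM_t$ has a nonreal eigenvalue $\omega$ with $|\omega|=t\sigma\sqrt{\beta\eta}$ and $\operatorname{Re}\omega/|\omega|=c_1t$. Here $c_1$ does not depend on $t$.

Let $\ell_t$ be a corresponding unit left eigenvector. The map $v\mapsto|\ell_t^\top v|$ is a norm on $\mathbb R^2$. It is equivalent to the $W$-norm uniformly for small $t$, because $M_t\to M_0$ and $M_0$ has distinct nonreal eigenvalues. In this norm, step $j$ multiplies the error by $|1-(1+\theta_j)\omega|$. By (15), every $z^0$ in the plane satisfies

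$$
\|z^k-\mathcal Tz^k\|_W\ge c_2\,t\,(1-c_1^2t^2)^{k/2}\,\|z^0-z^*\|_W,
$$

with $c_2>0$ independent of $t$ and $k$. Take $t=t_0/\sqrt k$ for a small constant $t_0$. ∎

### 6.3 The portfolio model

For the equality constraints of (1), the two kernels meet nontrivially exactly when some nonzero zero-cost portfolio has a constant in-sample return. This always happens when $T<N$, which is the regime of the experiments in [1].

Theorem 8 varies the regularizer. The next result keeps the $\ell^1$ regularizer and the six inequality constraints of [1].

**Proposition 9.** *Let $r\in\mathbb R^T$ have mean $\bar r>0$. Consider (1) with $R=(r,\ r+\varepsilon\mathbf 1_T)$, $\tau>0$, $\rho_1=\bar r+2\varepsilon$ and a fixed $\rho_2>\bar r$. Fix $\beta,\eta$ satisfying (6) at $\varepsilon=0$. There are constants $c,C>0$ such that the following holds for all small $\varepsilon>0$.*

*There are a fixed point $z^*$, a plane through $z^*$, and a norm on that plane, such that every step (3) starting in the plane near $z^*$ ends in the plane. The step multiplies the distance to $z^*$ by at least $1-C\varepsilon^2$, for every real $\theta_k$. For $\theta_k=0$, the factor is at most $1-c\varepsilon^2$.*

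**Proof.** The feasible points have $w=(1-s,s)$ and $\rho=\bar r+s\varepsilon$, with $s\ge2$. The risk is constant on them, so the solution has $w=(-1,2)$. Stationarity in the direction $(-1,1,\varepsilon)$ shows that the multiplier of $\rho\ge\rho_1$ is $-2\tau/\varepsilon$. The constraint $\rho\le\rho_2$ is inactive. Within each pair encoding an equality, we can make both multipliers negative by subtracting a common constant. This gives a fixed point $z^*$ near which $\mathcal T$ is affine.

Let $D_1$ consist of the five active rows of $D$, and let $Q$ be the Hessian of the risk. With the last multiplier equal to zero, the linear part of $\mathcal I-\mathcal T$ is

$$
(x,y)\mapsto\big(p,\,-\eta D_1(x-2p)\big),\qquad p=\beta(Qx+D_1^\top y).
$$

Put $U=\beta\eta D_1^\top D_1$ and $V=\beta Q+2U$. Eliminating $y$ shows that every nonzero root of

$$
P(\omega,\varepsilon):=\det(\omega^2I-\omega V+U)=\sum_jc_j(\varepsilon)\,\omega^j
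$$

is an eigenvalue. The coefficients $c_j$ are polynomials in $\varepsilon$.

The rows of $D_1$ are $\pm(\bar r,\bar r+\varepsilon,-1)$, $\pm(1,1,0)$ and $(0,0,1)$. Hence $c_0=4(\beta\eta)^3\varepsilon^2$. At $\varepsilon=0$, the matrix $U$ has rank two, and its kernel is annihilated by $V$. Thus $c_1(0)=0$ and $c_2(0)>0$. Moreover, $c_1=-\operatorname{tr}(\operatorname{adj}(U)V)\le0$ for all real $\varepsilon$, so $c_1=O(\varepsilon^2)$.

It follows that $\varepsilon^{-2}P(\varepsilon t,\varepsilon)$ is a polynomial that equals $4(\beta\eta)^3+c_2(0)t^2$ at $\varepsilon=0$. By the implicit function theorem, there is an eigenvalue $\omega=it_0\varepsilon+O(\varepsilon^2)$ with $t_0>0$.

On its real invariant plane, with the norm given by a left eigenvector, a step multiplies the error by $|1-(1+\theta_k)\omega|$. The lower bound follows from (15). For the upper bound, averagedness gives $|1-\omega|^2\le1-c'|\omega|^2$, with $c'>0$ uniform for small $\varepsilon$. ∎

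The obstruction disappears if the constraints of (1) are included in $g$. Proposition 1(i) then applies for all $T$ and $N$, at the cost of a constrained proximity step.

## 7. Conclusion

KM momentum can change the order of convergence of a fixed splitting operator, even one that is not a gradient step. It yields the silver exponent for every twisted gradient operator. For quadratic risk and equality constraints, positive definiteness on the null space of the constraints separates this behavior from a regime in which no momentum rule improves the worst-case order. Both behaviors occur in the Markowitz model with adaptive expected return level.

The result has three limitations. The bound (7) is far too large for computation, so our theorems establish orders of convergence and do not provide a practical tuning. The guarantee holds at the iterations $n_l$, and intermediate iterates may be worse. Finally, we do not prove that $\alpha$ is optimal, although a larger exponent for this class would also improve on the silver rate for gradient descent.

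## 8. Appendices

### 8.1 Proof of Proposition 1

For $z=(x,y)$, write $r=z-\mathcal Tz$, $p=x-\tilde x$ and $(u_1,u_2)=Wr$. Primes refer to a second point $z'$, and $\Delta$ denotes the primed quantity minus the unprimed one. Put $\delta=\nabla f(x')-\nabla f(x)$ and

$$
\mathcal L(z):=f(x)-\langle\nabla f(x),p\rangle+g(\tilde x)+\langle D\tilde x,\tilde y\rangle-h^*(\tilde y).
$$

In case (i), all terms involving $y$ are omitted. By convexity and (14), the following remainders are nonnegative:

$$
\begin{aligned}
B_f&=f(x')-f(x)-\langle\nabla f(x),\Delta x\rangle,\\
B_g&=g(\tilde x')-g(\tilde x)-\langle u_1-\nabla f(x)-D^\top\tilde y,\Delta\tilde x\rangle,\\
B_h&=h^*(\tilde y)-h^*(\tilde y')+\langle u_2'+D\tilde x',\Delta\tilde y\rangle .
\end{aligned}
$$

Let $B=B_f+B_g+B_h$. Direct expansion gives

$$
\Delta\mathcal L=\langle u_1,\Delta\tilde x\rangle-\langle u_2',\Delta\tilde y\rangle-\langle\delta,p'\rangle+B. \tag{16}
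$$

We shall also use

$$
\langle u_1,\Delta\tilde x\rangle+\langle u_2,\Delta\tilde y\rangle=\langle r,\Delta z\rangle_W-\tfrac12\Delta\|r\|_W^2+\tfrac12\|\Delta r\|_W^2. \tag{17}
$$

In cases (i) and (ii), define

$$
\phi=\mathcal L+\tfrac12\|r\|_W^2,\qquad\zeta=-(0,\tilde y)-\tfrac12W^{-1}(\nabla f(x),0).
$$

Then (16) and (17) give

$$
\Delta\phi=\langle r,\Delta z\rangle_W+\langle r+r',\Delta\zeta\rangle_W+\tfrac12\|\Delta r\|_W^2-\tfrac12\langle\delta,\Delta p\rangle+B. \tag{18}
$$

In cases (iii) and (iv), define instead

$$
\phi=-\mathcal L+\tfrac12\|r\|_W^2,\qquad\zeta=-(\tilde x,0)+\tfrac12W^{-1}(\nabla f(x),0).
$$

Exchanging $z$ and $z'$ in (16), and using (17), gives (18) again. In these two cases, the remainders are evaluated with the points exchanged.

In either order, smoothness gives $\|\delta\|_2^2\le2LB_f$. Condition (6) gives $\|\Delta p\|_2^2\le\frac2L\|\Delta r\|_W^2$. Hence $\frac12|\langle\delta,\Delta p\rangle|\le\sqrt B\,\|\Delta r\|_W$. The last three terms of (18) are therefore at least $\Sigma/6$, where

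$$
\Sigma:=\|\Delta r\|_W^2+B .
$$

We next show that $\|\Delta\zeta\|_W^2\le C_0\Sigma$. First, $\|\frac12W^{-1}(\delta,0)\|_W^2\le\|\delta\|_2^2/(2L)\le B_f$, which settles case (i). For the remaining component of $\zeta$, we argue as follows.

- In case (ii), $h^*$ is $\mu$-strongly convex, so $\|\Delta\tilde y\|_2^2\le2B_h/\mu$.
- In case (iii), either $\|\Delta\tilde x\|_2^2\le2B_g/\mu$, or $\|\Delta x\|_2^2\le2B_f/\mu$ and we use $\Delta\tilde x=\Delta x-\Delta p$.
- In case (iv), $D\tilde x+u_2$ is constant, so $D\Delta x=D\Delta p-\Delta u_2$. Its norm is at most a constant times $\|\Delta r\|_W$. Now use $\mu\|\Delta x\|_2^2\le2B_f+\|D\Delta x\|_2^2$ and $\Delta\tilde x=\Delta x-\Delta p$.

Since $\beta\eta\|D\|_2^2<1$, the constant $C_0\ge1$ can be chosen in terms of $\beta,\eta,L,\mu$. Consequently,

$$
\Delta\phi\ge\langle r,\Delta z\rangle_W+\langle r+r',\Delta\zeta\rangle_W+\frac{\|\Delta r\|_W^2}{12}+\frac{\|\Delta\zeta\|_W^2}{12C_0}.
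$$

Dividing by $12$ gives (4), with $\mathcal Gz=r/12$, $\varphi=\phi/12$, $\gamma=12\sqrt{C_0}$ and $\xi=\zeta/\gamma$. ∎

### 8.2 Proof of Proposition 3

Let $z^{j+1}=z^j-G_j$, where $G_j=\mathcal Gz^j$. Write $\xi_j=\xi(z^j)$. After subtracting a constant from $\xi$, we may assume that $\xi_m=0$. Put

$$
q=G_m,\qquad P_j=G_j-q,\qquad E_j=\|G_j\|^2-\|q\|^2=\|P_j\|^2+2\langle q,P_j\rangle,
$$

$$
H=1+\log_2m,\qquad Z=\sum_j(j+1)\|P_j\|^2,\qquad s=\lceil128\gamma^4\rceil+1 .
$$

Sums over $j$ are restricted to $0\le j<m$. By (7), we have $m\ge224\gamma s^2H^3$, and in particular $s\le m/4$. The Cauchy-Schwarz inequality gives

$$
\Big(\sum_j\|P_j\|\Big)^2\le HZ. \tag{19}
$$

**Step 1: dissipation.** Applying (5) to consecutive iterates gives

$$
E_j-E_{j+1}\ge3\|G_j-G_{j+1}\|^2+4\|\xi_j-\xi_{j+1}\|^2. \tag{20}
$$

Thus $E_j$ is nonincreasing and $E_m=0$. Summing (20) and using Cauchy-Schwarz, we obtain

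$$
\Big(\sum_{j\ge i}\|G_j-G_{j+1}\|\Big)^2\le\frac{(m-i)E_i}3,\qquad\Big(\sum_{j\ge i}\|\xi_j-\xi_{j+1}\|\Big)^2\le\frac{(m-i)E_i}4. \tag{21}
$$

**Step 2: the residual cannot turn without losing norm.** We claim that

$$
\|P_i\|^2\le4\gamma H^2E_i. \tag{22}
$$

Add (4) for the pairs $(z,z')=(z^{j+1},z^j)$ with $i\le j<m$, and for the pair $(z^i,z^m)$. The values of $\varphi$ cancel. Dropping nonnegative terms, we get

$$
\frac12\sum_{l=i}^m\|G_l-G_i\|^2\le\frac{m-i}2E_i-\gamma\sum_{j\ge i}\big\langle(G_j-G_i)+(G_{j+1}-G_m),\,\xi_j-\xi_{j+1}\big\rangle .
$$

By (21), the right side is at most $(\frac12+\frac\gamma{\sqrt{12}})(m-i)E_i\le\gamma(m-i)E_i$.

At least $(m-i)/2$ indices $l\le m$ satisfy $m-l\le(m-i)/2$. One of them therefore has $\|G_l-G_i\|^2\le4\gamma E_i$. Repeating the argument from that index, we reach $m$ in at most $H$ moves. Since $E_j$ is nonincreasing, the triangle inequality proves (22).

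**Step 3: negative correlations.** Let $N_j=\max\{0,-\langle q,P_j\rangle\}$. From $E_j\ge0$ we get $N_j\le\frac12\|P_j\|^2$. By (5), $\langle P_j,z^j-z^m\rangle\ge0$, and $z^j-z^m=(m-j)q+\sum_{i\ge j}P_i$. Hence also

$$
N_j\le\frac{\|P_j\|\sum_i\|P_i\|}{m-j}.
$$

Use the first bound for $j\ge m/2$, and the second for $j<m/2$. With (19), this gives

$$
\sum_jN_j\le\frac{3HZ}m. \tag{23}
$$

**Step 4: reformulation.** Fix $z'$, and put $P'=\mathcal Gz'-q$ and $\xi'=\xi(z')$. By (19), inequality (10) will follow once we show that

$$
S:=\tfrac12\|z^0-z'\|^2-\tfrac12\|z^m-z'\|^2-m\Psi(z^m,z')-\tfrac12m^2\|q\|^2\ \ge\ \frac{20\gamma^2HZ}m. \tag{24}
$$

Define

$$
\psi(z)=\varphi(z)-\varphi(z^m)-\langle q,z-z^m\rangle-2\gamma\langle q,\xi(z)\rangle,\qquad\psi_j=\psi(z^j).
$$

Then $\psi_m=0$, and (4) holds with $(\varphi,\mathcal G)$ replaced by $(\psi,\mathcal G-q)$. We call this the shifted inequality.

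The first two terms of $S$ equal $\sum_j(\langle G_j,z^j-z'\rangle-\frac12\|G_j\|^2)$. Also, $\sum_j(z^j-z^m)=\sum_j(j+1)G_j$. Therefore

$$
S=\sum_j\Big(Y_j-\tfrac12\|P_j\|^2+j\langle q,P_j\rangle\Big),\qquad Y_j:=\psi(z')+\tfrac{\gamma^2}2\|P'\|^2+\langle P_j,z^j-z'\rangle. \tag{25}
$$

Apply the shifted inequality to $(z^j,z')$ and complete the square in $P'$. This yields

$$
Y_j\ge\psi_j+\gamma\langle P_j,\xi'-\xi_j\rangle+\tfrac12\|\xi'-\xi_j\|^2. \tag{26}
$$

**Step 5: early and late indices.** The shifted inequality for $(z^m,z^j)$ gives $\psi_j\ge\gamma\langle P_j,\xi_j\rangle+\|P_j\|^2$. We use two consequences of (26):

$$
Y_j\ge\|P_j\|^2+\gamma\langle P_j,\xi'\rangle\quad(j<s),\qquad Y_j\ge\psi_j-\gamma^2\|P_j\|^2+\tfrac14\|\xi'-\xi_j\|^2\quad(j\ge s).
$$

For $j\ge s$, put $t_j=j-s+1$. If $j\ge m/2$, then $m-j\le2(t_j-1)$, so (21) gives

$$
\tfrac14\|\xi'-\xi_j\|^2\ge\tfrac18\|\xi'\|^2-\tfrac14\|\xi_j\|^2\ge\tfrac18\|\xi'\|^2-\tfrac18(t_j-1)E_j .
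$$

There are $m/2$ such indices. The terms containing $\xi'$ then satisfy

$$
\gamma\sum_{j<s}\langle P_j,\xi'\rangle+\frac m{16}\|\xi'\|^2\ge-\frac{4\gamma^2HZ}m .
$$

Next, the shifted inequality for $(z^{j+1},z^j)$ gives

$$
\psi_j-\psi_{j+1}\ge\tfrac12E_{j+1}+\tfrac12\|P_j\|^2+\gamma\langle P_j+P_{j+1},\xi_j-\xi_{j+1}\rangle .
$$

Multiply by $t_j$ and sum over $j\ge s$. The left side becomes $\sum_{j\ge s}\psi_j$. By Young's inequality and (20), the absolute value of the sum containing $\gamma$ is at most

$$
\frac18\sum_{j\ge s}t_j^2(E_j-E_{j+1})+\frac{\gamma^2}2\sum_{j\ge s}\|P_j+P_{j+1}\|^2\le\sum_{j\ge s}\Big(\tfrac14t_jE_j+2\gamma^2\|P_j\|^2\Big).
$$

Thus

$$
\sum_{j\ge s}\psi_j\ge\sum_{j\ge s}\Big(\tfrac12(t_j-1)E_j+\tfrac12t_j\|P_j\|^2-\tfrac14t_jE_j-2\gamma^2\|P_j\|^2\Big).
$$

Insert these estimates into (25), using $\frac12\|P_j\|^2+\langle q,P_j\rangle=\frac12E_j$. The index $j=0$ contributes $\frac12\|P_0\|^2$. An index $1\le j<s$ contributes

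$$
\tfrac12\|P_j\|^2+j\langle q,P_j\rangle\ge\tfrac12E_j-sN_j .
$$

An index $j\ge s$ contributes at least

$$
\big(\tfrac58t_j-\tfrac78\big)E_j+s\langle q,P_j\rangle-3\gamma^2\|P_j\|^2\ge\big(\tfrac12t_j-4\gamma^2\big)E_j-2sN_j,
$$

where we used $\|P_j\|^2\le E_j+2N_j$ and $6\gamma^2\le s$.

**Step 6: conclusion.** Since $E_j$ is nonincreasing,

$$
\sum_{j\ge s}\max\{4\gamma^2-\tfrac14t_j,0\}\,E_j\le32\gamma^4E_s\le\frac14\sum_{1\le j<s}E_j .
$$

Combining this with Step 5 and (23), we obtain

$$
S\ge\frac12\|P_0\|^2+\frac14\sum_{1\le j<s}E_j+\frac14\sum_{j\ge s}t_jE_j-\frac{(6s+4\gamma^2)HZ}m .
$$

The weight $1$ for $j<s$ and the weight $t_j$ for $j\ge s$ are both at least $(j+1)/(2s)$. By (22), the first three terms are therefore at least $Z/(32\gamma sH^2)$. Since $24\gamma^2\le s$ and $m\ge224\gamma s^2H^3$,

$$
S-\frac{20\gamma^2HZ}m\ge Z\Big(\frac1{32\gamma sH^2}-\frac{7sH}m\Big)\ge0 .
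$$

This is (24). ∎
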